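# Symplectic Updates that Preserve Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential family determines a Lagrangian submanifold of phase space, the Legendre graph of its log-partition function. Fong, Tanaka and Aihara classified the symplectomorphisms that preserve the Legendre graphs of all smooth potentials. Few potentials are log-partition functions, however. We ask which symplectic updates take exponential families to exponential families. The answer depends on the range $S\subset\mathbb R^n$ of the sufficient statistic.

For a single update, we show that if the asymptotic directions of $S$ span $\mathbb R^n$, these symplectomorphisms are exactly those induced by affine kernels. This fails for every bounded $S$.

For Hamiltonians, we obtain a criterion valid for every $S$. Preserving the exponential families on $S$ to first order in time forces a Hamiltonian to be affine in the momentum if and only if some finitely supported law on $S$ has a characteristic function with a double zero, possibly at infinity. This holds for every infinite set, for $\{0,1,2\}$ and for $\{0,1,\sqrt2\}$, but not for $\{0,1,3\}$.

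As consequences, we derive affine Markov semigroups without assuming a linear action on measures, and we show that evolution equations of higher order that preserve exponential families on an infinite set are linearized by the Cole–Hopf transform.

**Keywords.** Information Geometry, Symplectic Geometry, Exponential Families, Hamilton–Jacobi Equations, Affine Processes

## 1. Introduction

An exponential family is built from a base measure $\mu$ on $\mathbb R^n$. Its natural parameter $q$ and its mean $p$ are coupled through the log-partition function, and the resulting pairs form a **Legendre graph**:
$$
\psi_\mu(q)=\log\int e^{q\cdot x}\mu(dx),\qquad L_{\psi_\mu}=\{(q,p):p=\nabla\psi_\mu(q)\}.
$$
Fong, Tanaka and Aihara [FTA25] take such graphs as the invariant of a recurrent representation. They prove that a symplectomorphism sends the graph of every smooth potential to another such graph exactly when it has the normal form
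$$
\tau_{d\chi}\circ f^\sharp(q,p)=\big(f(q),\,Df(q)^{-\top}p+\nabla\chi(f(q))\big).
$$
This map sends $L_\psi$ to $L_{\psi\circ f^{-1}+\chi}$. The new potential need not be a log-partition function, so the updated state may describe no statistical model.

A model can therefore be updated on two levels: by a kernel acting on its base measure, or by a map of phase space. The two agree when the following diagram commutes:
$$
\begin{array}{ccc}
\mu&\xrightarrow{\quad\text{kernel }P\quad}&\mu P\\
\downarrow&&\downarrow\\
L_{\psi_\mu}&\xrightarrow{\ \text{symplectomorphism }F\ }&L_{\psi_{\mu P}}
\end{array}
$$
We start from the bottom row alone and ask:

> *Which symplectic updates take exponential families to exponential families?*

Compared with [FTA25], this condition tests far fewer graphs and asks more of their images. Convexity of the potentials cannot settle it, since the shear $(q,p)\mapsto(q+p,p)$ preserves the graphs of smooth convex potentials on $\mathbb R^n$ and is not in normal form.

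We show that, under explicit conditions on the sample space, the bottom row forces the top row. The update has the normal form and acts linearly on base measures, through a kernel of the kind that defines affine Markov processes.

For Hamiltonians the condition is necessary and sufficient, and it arises as follows. The Hamilton–Jacobi equation expresses the velocity of $Z=e^\psi$ as a function of $(Z,\nabla Z)$ that is homogeneous of degree one. Positivity of the evolving measures continues this function to complex $q$. There $(Z,\nabla Z)$ can vanish, and a function of degree one that is differentiable at the origin is linear.

### 1.1. Related Work

The closest work is [FTA25]. Its proof tests a map on potentials with arbitrary symmetric Hessians, which exponential families do not provide. It also shows that Hamiltonians affine in $p$ generate the normal form. For convex potentials the admissible class is much larger and contains concave–convex Hamiltonians [RWo00, BM24].

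Affine processes were developed in [KW71, DFS03], and on compact state spaces in [KL18]. Their generalized Riccati equations are the characteristic equations of a Hamiltonian that is affine in $p$, so the passage from the top row to the bottom row is known. That theory begins with a Markov process, whose action on measures is linear. Linearity is also assumed in the theory of positivity preservers and their generators [dDS24]. Here it is the conclusion.

Nonlinear preservers of positive definite sequences and of moment sequences are classified in [Rud59, BGKP22]. The latter paper also obtains rigidity by testing on finitely supported measures. Those transforms act on values, whereas ours involve derivatives and move the argument. Reciprocity [LM90] and duality [Let21] are nonlinear operations that turn certain exponential families into others. We have not found an earlier classification of the phase-space maps or Hamiltonians that do so for all families on a given sample space.

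### 1.2. Contributions

We treat maps first, then Hamiltonians, then the processes and reservoirs that realize them.

- In Section 2, we define statistical updates and the resonance condition on the sample space.
- In Section 3, we classify the statistical symplectomorphisms when the asymptotic directions of the sample space span (Theorem 3.2). We give counterexamples for every bounded sample space.
- In Section 4, we prove the main result: statistical Hamiltonians are forced to be affine in the momentum **if and only if** the sample space is resonant (Theorem 4.5). We then treat equations of higher order (Theorem 4.7).
- In Section 5, we derive affine semigroups and Ornstein–Uhlenbeck dynamics. We also show that the $\tanh$ Hamiltonians of [FTA25] are statistical only in degenerate cases.
- In Section 6, we illustrate the results on standard sample spaces.
- In Appendix A, we prove that every sample space with more than $9(n+1)^2$ points is resonant.

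## 2. Domain of discourse: cumulant functions and sample spaces

This section defines the objects in the diagram. Throughout, $Q$ and $Q'$ are nonempty open convex subsets of $\mathbb R^n$, and $T^*Q=Q\times\mathbb R^n$. The **sample space** $S\subset\mathbb R^n$ is any set not contained in an affine hyperplane. We write $\mathcal M(S)$ for the nonzero, finitely supported, positive measures on $S$.

**Definition 2.1.** For a nonzero positive Borel measure $\nu$ on $\mathbb R^n$, put $Z_\nu(q)=\int e^{q\cdot y}\nu(dy)$ and $\psi_\nu=\log Z_\nu$. A **cumulant function** on $Q$ is a function $\psi_\nu$ that is finite on $Q$. A **Lévy exponent** on $Q$ is a function $\kappa$ such that $t\kappa$ is a cumulant function on $Q$ for every $t>0$.

We use the following standard facts [Bro86, Chapter 2].

- If $Z_\nu$ is finite on $Q$, it is holomorphic on $Q+i\mathbb R^n$, and its values on any nonempty open subset of $Q$ determine $\nu$.
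- A finite pointwise limit on $Q$ of functions $\psi_{\nu_j}$ is a cumulant function.
- Cumulant functions include the affine functions. They are closed under sums and under $(\psi,\psi')\mapsto\log(e^\psi+e^{\psi'})$.

**Definition 2.2 (Statistical updates).** A smooth symplectomorphism $F:T^*Q\to T^*Q'$ is **statistical on $S$** if, for every $\mu\in\mathcal M(S)$, we have $F(L_{\psi_\mu})=L_\phi$ for some cumulant function $\phi$ on $Q'$.

A Hamiltonian $H\in C^1(T^*Q)$ is **statistical on $S$** if, for every $\mu\in\mathcal M(S)$ and every open convex $U\Subset Q$, there are cumulant functions $\psi_t$ on $U$ such that, for each $q\in U$,
$$
\psi_t(q)=\psi_\mu(q)-tH(q,\nabla\psi_\mu(q))+o(t)\qquad(t\downarrow0).\tag{2.1}
$$

**Remark 2.3 (Relation to flows).** The flow of a smooth Hamiltonian moves Legendre graphs according to
$$
\partial_t\psi+H(q,\nabla\psi)=0.\tag{2.2}
$$
If the solutions starting from each $\psi_\mu$ remain cumulant functions for a short time on each $U\Subset Q$, then $H$ is statistical. Definition 2.2 keeps only the first-order part of this requirement. It places no restriction on the supports of the output measures.

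**Definition 2.4.** A family $P(x,\cdot)$, $x\in S$, of positive measures is an **affine kernel** with exponents $(\chi,g)$ on $Q'$ if
$$
\int e^{q\cdot y}P(x,dy)=\exp\big(\chi(q)+x\cdot g(q)\big),\qquad x\in S,\ q\in Q'.
$$
The measure $\mu P=\int P(x,\cdot)\,\mu(dx)$ then has cumulant function $\psi_\mu\circ g+\chi$.

**Definition 2.5 (Resonance).** Put $\hat x=(1,x)\in\mathbb R^{n+1}$. The sample space $S$ is **resonant** if some probability measure $\rho\in\mathcal M(S)$ satisfies
$$
\inf_{\xi\in\mathbb R^n}\Big|\sum_x\rho_xe^{i\xi\cdot x}\hat x\Big|=0 .
$$

This says that the characteristic function of $\rho$ and its gradient vanish together, at a point or along a sequence. Passing to a subsequence, we obtain frequencies $\xi_j$ and nonzero numbers $c_x$, $x\in\operatorname{supp}\rho$, with
$$
c_x=\lim_j\rho_xe^{i\xi_j\cdot x},\qquad\sum_xc_x\hat x=0.\tag{2.3}
$$
Resonance is invariant under invertible affine maps of $S$.

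**Proposition 2.6.**

1. A sample space containing a three-term arithmetic progression is resonant.
2. For $0<a<1$, the set $\{0,a,1\}$ fails to be resonant exactly when $a$ is a fraction with odd denominator.
3. A sample space with more than $9(n+1)^2$ points is resonant.

*Proof.* (1) The law with weights $\frac14,\frac12,\frac14$ on $x-h,x,x+h$ has characteristic function $e^{i\xi\cdot x}\cos^2(\xi\cdot h/2)$.

(2) The vector $c$ in (2.3) must be proportional to $(1-a,-1,a)$. Resonance therefore means that $(-1,1)$ lies in the closure of the curve $(e^{ia\xi},e^{i\xi})$. For irrational $a$ the curve is dense in the torus. For $a=j/k$ in lowest terms it is closed, and it contains $(-1,1)$ exactly when $k$ is even.

(3) This is Lemma A.1 with $d=n+1$. ∎

## 3. Statistical symplectomorphisms

This section recovers the top row of the diagram from a single update. The idea is to move a small amount of mass to infinity. The Legendre graphs then converge to sets containing pieces of cotangent fibres, and analyticity determines the images of those pieces.

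An **asymptotic direction** of $S$ is a limit of $x_j/|x_j|$ with $x_j\in S$ and $|x_j|\to\infty$. Suppose that $v_1,\dots,v_n$ are linearly independent asymptotic directions. Set
$$
K=\{q:v_i\cdot q\le0\text{ for all }i\},\qquad E_a=Q\cap(a+K)\quad(a\in Q).
$$
For a convex set $E$, let $N_E$ be its normal cone and let $\iota_E$ equal $0$ on $E$ and $+\infty$ elsewhere. Define the truncated graph
$$
L_\psi^E=\{(q,\nabla\psi(q)+\eta):q\in E,\ \eta\in N_E(q)\}.
$$

We use three facts about lower semicontinuous convex functions on $\mathbb R^n$ [RW98, Theorems 7.6, 7.17, 12.35].

- Every sequence has an epi-convergent subsequence, whose limit may be improper.
- If the limit is proper and its domain has interior, epi-convergence is equivalent to pointwise convergence on a dense set. It then implies pointwise convergence on that interior.
- For proper functions with a proper limit, epi-convergence implies Painlevé–Kuratowski convergence of the graphs of the subdifferentials (Attouch's theorem).

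**Lemma 3.1 (Truncated graphs).** Let $F$ be statistical on $S$, let $\psi=\psi_\mu$ with $\mu\in\mathcal M(S)$, and let $F(L_\psi)=L_\phi$. Define the diffeomorphism $f:Q\to Q'$ by $F(q,\nabla\psi(q))=(f(q),\nabla\phi(f(q)))$. Then for every $a\in Q$ the set $f(E_a)$ is convex, and
$$
F\big(L_\psi^{E_a}\big)=L_\phi^{f(E_a)}.
$$

*Proof.* Choose $x_{ij}\in S$ tending to infinity in direction $v_i$ as $j\to\infty$, and put
$$
\psi_j(q)=\log\Big(e^{\psi(q)}+\sum_{i=1}^ne^{x_{ij}\cdot(q-a)}\Big).
$$
These are cumulant functions of measures in $\mathcal M(S)$. They tend to $\psi$ in the interior of $a+K$ and to $+\infty$ outside $a+K$. Hence they epi-converge to $\psi+\iota_{a+K}$, and $L_{\psi_j}\to L_\psi^{E_a}$ in $T^*Q$.

Write $F(L_{\psi_j})=L_{\phi_j}$, and regard the cumulant functions $\phi_j$ as extended-valued functions on $\mathbb R^n$. Since $F$ is a homeomorphism, $L_{\phi_j}\to F(L_\psi^{E_a})$ in $T^*Q'$. Take a convergent sequence $(y_j,\eta_j)\in L_{\phi_j}$ and add constants so that $\phi_j(y_j)=0$. Then $\phi_j(y)\ge\eta_j\cdot(y-y_j)$, so a subsequence epi-converges to a proper convex function $\phi_\infty$. By Attouch's theorem,
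$$
\operatorname{graph}(\partial\phi_\infty)\cap T^*Q'=F\big(L_\psi^{E_a}\big).
$$

Let $D$ be the interior of the domain of $\phi_\infty$. On the nonempty open set $f(\operatorname{int}E_a)$ we have $\nabla\phi\in\partial\phi_\infty$, so this set lies in $D$. On $D$, the function $\phi_\infty$ is a finite pointwise limit of cumulant functions, and is therefore analytic. Thus $\phi_\infty-\phi$ is constant on the convex set $D\cap Q'$.

A lower semicontinuous convex function is continuous along segments from the interior of its domain to the boundary. Hence, up to a constant, $\phi_\infty=\phi+\iota_E$ on $Q'$, where $E=\overline D\cap Q'$. This gives $F(L_\psi^{E_a})=L_\phi^E$. Intersecting both sides with $F(L_\psi)=L_\phi$ shows that $E=f(E_a)$. ∎

**Theorem 3.2 (Affine-kernel normal form).** Suppose that the asymptotic directions of $S$ span $\mathbb R^n$. A symplectomorphism $F:T^*Q\to T^*Q'$ is statistical on $S$ if and only if
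$$
F=\tau_{d\chi}\circ f^\sharp\quad\text{on }Q\times\operatorname{conv}S,
$$
where $f:Q\to Q'$ is a diffeomorphism and $(\chi,f^{-1})$ are the exponents of an affine kernel $P$. In that case $F(L_{\psi_\mu})=L_{\psi_{\mu P}}$ for all $\mu\in\mathcal M(S)$.

*Proof.* ($\Leftarrow$) The graph $L_{\psi_\mu}$ lies in $Q\times\operatorname{conv}S$. Its image is the graph of $\psi_\mu\circ f^{-1}+\chi=\psi_{\mu P}$.

($\Rightarrow$) Use the notation of Lemma 3.1. Let $\Gamma=N_K(0)$, the cone generated by $v_1,\dots,v_n$. Fix $a\in Q$ and $s\in\Gamma$, and put $z=(a,\nabla\psi(a)+s)\in L_\psi^{E_a}$. By the lemma,
$$
F(z)=\big(f(b),\nabla\phi(f(b))+\eta\big),\qquad b\in E_a,\quad\eta\in N_{f(E_a)}(f(b)).
$$
Since $b\in E_b\subset E_a$, we also have $\eta\in N_{f(E_b)}(f(b))$. The lemma at $b$ now gives $z\in L_\psi^{E_b}$, so $a\in E_b$. Therefore $a-b\in K\cap(-K)=\{0\}$.

The base component of $F(a,\cdot)$ thus equals $f(a)$ on all of $\nabla\psi_\mu(a)+\Gamma$. As $\mu$ varies, $\nabla\psi_\mu(a)$ runs through $\operatorname{conv}S$. Any two translates of $\Gamma$ meet, because $\Gamma$ has interior. Hence $f$ does not depend on $\mu$, and $F(q,p)=(f(q),\mathcal P(q,p))$ on $Q\times\operatorname{conv}S$.

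As in [FTA25], comparing the $dq\wedge dp$ terms of the symplectic form gives $Df^\top D_p\mathcal P=I$ on the interior of this set. By continuity, $\mathcal P=Df^{-\top}p+\gamma(q)$ on the whole set. Put $g=f^{-1}$. For $x\in S$, the image of $L_{\psi_{\delta_x}}=Q\times\{x\}$ is the graph of a cumulant function $\phi_x$, and
$$
\nabla\phi_x=\nabla(x\cdot g)+\gamma\circ g.
$$
Fix $x_0\in S$ and put $\chi=\phi_{x_0}-x_0\cdot g$. Then $\gamma\circ g=\nabla\chi$, and $\chi+x\cdot g$ differs from $\phi_x$ by a constant. It is therefore the cumulant function of a measure $P(x,\cdot)$. ∎

**Proposition 3.3 (Bounded sample spaces).** If $S$ is bounded, there are $Q$, $Q'$ and a statistical symplectomorphism $T^*Q\to T^*Q'$ whose base component depends on $p\in\operatorname{conv}S$.

*Proof.* Let $S\subset[-R,R]^n$, and let $D_r$ denote the complex polydisc of radius $r$ about $0$. Choose $r$ so that $|e^{\zeta\cdot x}-1|\le\frac12$ for $\zeta\in D_{4r}$ and $x\in S$. For every $\mu\in\mathcal M(S)$, the function $\psi_\mu$ is then holomorphic on $D_{4r}$, with $|\partial_i\psi_\mu|\le3R$.

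Let $Q=(0,r)^n$ and $H=q_1(r-q_1)\beta(p_1)$, where $\beta\in C_c^\infty(\mathbb R)$ equals $p_1^2$ for $|p_1|\le4R$. Its flow $F_t$ is complete on $T^*Q$. Apply the complex flow of the polynomial $q_1(r-q_1)p_1^2$ to the graph of $\nabla\psi_\mu$. For small $t>0$, the induced base map is close to the identity on $D_{3r}$, uniformly in $\mu$, so it has an inverse on $D_{2r}$. It maps $Q$ onto $Q$, because it fixes $q_2,\dots,q_n$ and the faces $q_1=0$ and $q_1=r$.

Thus $F_t(L_{\psi_\mu})=L_\phi$, where $\phi$ is holomorphic on $D_{2r}$ with gradient bounded independently of $\mu$. By Cauchy's estimates, the nonconstant Taylor coefficients $a_k$ of $z\mapsto\phi(rz)$, which are real, satisfy $|a_k|\le C$ for all $\mu$. On $Q'=(-\infty,0)^n$ put
$$
g(y)=(re^{y_1},\dots,re^{y_n}),\qquad\chi(y)=C\sum_{k\in\mathbb N^n}e^{k\cdot y},
$$
where $\mathbb N$ includes $0$. Up to a constant, $\phi\circ g+\chi=\sum_{k\ne0}(a_k+C)e^{k\cdot y}$. This is a cumulant function of compound Poisson type. Hence $\tau_{d\chi}\circ(g^{-1})^\sharp\circ F_t$ is statistical. Its base component depends on $p$, because the first coordinate of $F_t$ is $q_1+2tq_1(r-q_1)p_1+O(t^2)$. ∎

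**Remark 3.4 (Scope).** For $n=1$, the normal form is thus forced exactly when $S$ is unbounded. For $n\ge2$, we leave open the case of maps on unbounded sets whose asymptotic directions do not span. The criterion of the next section covers every $S$.

## 4. Statistical Hamiltonians

We now turn to the infinitesimal version of the diagram. Two lemmas carry the Hamilton–Jacobi equation to complex parameters and complex weights, where resonance can be used.

### 4.1. Continuation to the complex domain

Write $U_r=\{q:\|q\|_1<r\}$ and $\mathcal T_r=U_r+i\mathbb R^n$. The first lemma uses a classical device from moment problems: majorization by a nonnegative function with double zeros at the atoms.

**Lemma 4.1 (Stable continuation).** Let $X\subset\mathbb R^n$ be finite and nonempty, and let $r>0$. There is a finite set $\Pi\subset\overline U_r$ such that every compact $\mathcal K\subset\mathcal T_r$ has a constant $C_{\mathcal K}$ with
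$$
\sup_{\mathcal K}|Z_\nu-Z_\mu|\le C_{\mathcal K}\max_\Pi|Z_\nu-Z_\mu|.
$$
Here $\mu$ is any finite positive measure on $X$, and $\nu$ is any positive measure with $Z_\nu$ finite on $\overline U_r$.

*Proof.* The function
$$
h(y)=\prod_{x\in X}\sum_{i=1}^n\Big(\cosh\frac{r(y_i-x_i)}{|X|}-1\Big)
$$
is a finite linear combination of exponentials $e^{q\cdot y}$ with $q\in\overline U_r$. It is positive off $X$, at least $c|y-x|^2$ near each $x\in X$, and at least $ce^{r\|y\|_\infty}$ for large $y$, for some $c>0$.

The values and gradients on $X$ of the functions $y\mapsto e^{q\cdot y}$, $q\in U_r$, span all possible such data. Otherwise there would be a nontrivial identity $\sum_x(a_x+b_x\cdot q)e^{q\cdot x}=0$ on $U_r$. Choose finitely many $q_k\in U_r$ giving a basis. Let
$$
e_\zeta(y)=\sum_k\alpha_k(\zeta)e^{q_k\cdot y}
$$
have the same values and gradients on $X$ as $e^{\zeta\cdot y}$. The coefficients $\alpha_k$ are continuous. Taylor's theorem near $X$ and the growth of $h$ give
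$$
|e^{\zeta\cdot y}-e_\zeta(y)|\le Ch(y),\qquad y\in\mathbb R^n,\ \zeta\in\mathcal K.
$$
Both sides vanish on $X$, and $\nu-\mu$ is positive off $X$. Therefore
$$
|Z_\nu(\zeta)-Z_\mu(\zeta)|\le\Big|\int e_\zeta\,d(\nu-\mu)\Big|+C\int h\,d(\nu-\mu).
$$
Both integrals are linear combinations, with bounded coefficients, of the values of $Z_\nu-Z_\mu$ on a fixed finite subset of $\overline U_r$. ∎

The second lemma uses the Ehrenpreis cutoff method for proving analyticity; see [Hör90, §§1.4, 8.4].

**Lemma 4.2 (Analyticity in the weights).** Let $B$ be a finite set and let $t_x$, $x\in B$, be distinct real numbers. Fix $\varepsilon>0$, a compact set $\mathcal A\subset(\mathbb C\setminus\{0\})^B$, and $v^0\in(0,\infty)^B$. There are a compact neighbourhood $I\subset(0,\infty)^B$ of $v^0$, an open polydisc $\Delta$ centred at $v^0$ with real points in $I$, and a constant $C$, with the following property.

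Let $u(s,v)$ be continuous on $\{s\in\mathbb C:|s|\le\varepsilon\}\times(0,\infty)^B$ and holomorphic in $|s|<\varepsilon$. Suppose that, for some $a\in\mathcal A$ and every $s$,
$$
Y_su:=\sum_{x\in B}a_xe^{-st_x}\,\partial_{v_x}u=0
$$
as a distribution in $v$. Then $u(0,\cdot)$ extends holomorphically to $\Delta$, and is bounded there by $C\|u\|$, where $\|u\|=\sup_{|s|\le\varepsilon,\,v\in I}|u|$.

*Proof.* For $\lambda\in\mathbb R^B\setminus\{0\}$, the function $\sigma(s)=\sum_xa_x\lambda_xe^{-st_x}$ is not identically zero. It therefore has no zero on some circle $|s|=\varepsilon'<\varepsilon$, and the same circle works for nearby $(a,\lambda)$. By compactness of $\mathcal A$ and of the unit sphere, there is $c>0$ such that every $(a,\lambda)$ has such a circle on which $|\sigma|\ge c|\lambda|$.

Fix $I$. For $N\ge1$, choose cutoffs $\beta_N$ supported in $I$, equal to $1$ on a fixed neighbourhood of $v^0$, and satisfying $|\partial^\alpha\beta_N|\le(C_1N)^{|\alpha|}$ for $|\alpha|\le N$. They are obtained by convolving an indicator function with $N$ mollifiers of width proportional to $1/N$.

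The equation gives $Y_s^N(\beta_Nu)=(Y_s^N\beta_N)u$. Taking the Fourier transform $\mathcal F$ in $v$, we obtain on the circle belonging to $\lambda$
$$
|\mathcal F(\beta_Nu)(s,\lambda)|\le(C_2N/|\lambda|)^N\|u\|.
$$
The transform is holomorphic in $s$, so the maximum principle gives the same bound at $s=0$. For $|\lambda|\le1$ we use the trivial bound $\operatorname{vol}(I)\|u\|$. Fourier inversion with $N=|\alpha|+|B|+1$ then yields
$$
|\partial_v^\alpha u(0,v)|\le(C_3N)^N\|u\|\le C_4^{|\alpha|+1}\alpha!\,\|u\|
$$
on the fixed neighbourhood of $v^0$. The constants do not depend on $a$ or $u$. The Taylor series at $v^0$ provides the extension. ∎

### 4.2. Resonant sample spaces

**Proposition 4.3.** If $S$ is resonant and $H$ is statistical on $S$, then $H(q,\cdot)$ is affine on $\operatorname{conv}S$ for every $q\in Q$.

*Proof.* Translating $q$ only tilts the measures. We may therefore work at $q=0$, with $\overline U_r\subset Q$. Take $\rho$, $\xi_j$ and $c$ as in (2.3). Put $B=\operatorname{supp}\rho$, and let $X$ be any finite set with $B\subset X\subset S$. Identify $\mathcal M(X)$ with $W=[0,\infty)^X\setminus\{0\}$, and define
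$$
\Phi(q,w)=-Z_w(q)\,H\Big(q,\frac{\nabla Z_w(q)}{Z_w(q)}\Big).
$$
This function is $C^1$ and homogeneous of degree one in $w$. It depends on $w$ only through $\sum_xw_xe^{q\cdot x}\hat x$. We shall show that $\Phi(0,\cdot)$ is linear.

*Step 1: complex parameters.* By (2.1), $\Phi(\cdot,w)$ is the pointwise limit on $\overline U_r$ of quotients $(Z_{\nu_t}-Z_w)/t$. By Lemma 4.1 and Vitali's theorem, it extends holomorphically to $\mathcal T_r$, with
$$
\sup_{\mathcal K}|\Phi(\cdot,w)|\le C_{\mathcal K}\max_\Pi|\Phi(\cdot,w)|.
$$
The right side is locally bounded in $w$. A second application of Vitali's theorem shows that $\Phi$ is continuous on $\mathcal T_r\times W$. It remains homogeneous by the identity theorem.

Write $w=(v,w')$ with $v\in(0,\infty)^B$ and $w'\in[0,\infty)^{X\setminus B}$. Since $\sum c_x\hat x=0$, the chain rule gives, for real $\zeta$,
$$
\sum_{x\in B}a_x(\zeta)\,\partial_{v_x}\Phi(\zeta,v,w')=0,\qquad a_x(\zeta):=c_xe^{-\zeta\cdot x}.\tag{4.1}
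$$
Paired with a test function of $v$, the left side is holomorphic in $\zeta$. Thus (4.1) holds in the sense of distributions for all $\zeta\in\mathcal T_r$.

*Step 2: complex weights.* Choose $\omega\in\mathbb R^n$ with $\|\omega\|_1=1$ so that the numbers $t_x=\omega\cdot x$, $x\in B$, are distinct. For $\zeta\in\mathcal T_{r/2}$, apply Lemma 4.2 with $\varepsilon=r/2$ to
$$
u(s,v)=\Phi(\zeta+s\omega,v,w').
$$
The vectors $a(\zeta)$ lie in one compact subset of $(\mathbb C\setminus\{0\})^B$. Hence $\Phi(\zeta,\cdot,w')$ is real analytic on $(0,\infty)^B$. It also extends to a polydisc $\Delta$ about $\rho$ that is independent of $\zeta$ and $w'$. Applying the bound of the lemma to differences shows that the extension is continuous in $w'$, uniformly on $\Delta$.

By (2.3), $a(i\xi_j)\to\rho$. The open set $O=\{\zeta\in\mathcal T_{r/2}:a(\zeta)\in\Delta\}$ is therefore nonempty.

*Step 3: contraction to the double zero.* Fix $\zeta\in O$, omit it from the notation, and put $a=a(\zeta)$. By (4.1), $\Phi(\cdot,w')$ is constant in $\Delta$ along complex lines of direction $a$. Also,
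$$
\Phi(\lambda v,\lambda w')=\lambda\Phi(v,w')\qquad(\lambda>0;\ v,\lambda v\in\Delta).
$$
Indeed, $\Delta\cap\lambda^{-1}\Delta$ is convex and invariant under conjugation, and the identity holds at its real points.

For $v\in\Delta$ and $0\le s\le1$, put $v_s=a+s(v-a)\in\Delta$. Since $v_{\lambda s}=\lambda v_s+(1-\lambda)a$, the two properties show that $s^{-1}\Phi(v_s,sw')$ is locally constant on $(0,1]$. Hence $\Phi(v_s,sw')=s\Phi(v,w')$. Differentiating in $v$ and letting $s\downarrow0$ gives
$$
\nabla_v\Phi(v,w')=(\nabla_v\Phi)(v_s,sw')\longrightarrow(\nabla_v\Phi)(a,0)=:\ell.
$$
By real analyticity, $\nabla_v\Phi(v,w')=\ell$ for all $v\in(0,\infty)^B$ and all $w'$. Homogeneity gives $\Phi(\rho,0)=\ell\cdot\rho$. Using continuity at the boundary of $W$, we conclude that
$$
\Phi(\zeta,\rho+w)=\Phi(\zeta,\rho)+\Phi(\zeta,w),\qquad w\in W.\tag{4.2}
$$

*Step 4: return to real parameters.* Identity (4.2) extends from $O$ to $\mathcal T_r$, so it holds at $\zeta=0$. Consequently
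$$
\Phi(0,w)=\frac{\Phi(0,\rho+sw)-\Phi(0,\rho)}{s}\longrightarrow D_w\Phi(0,\rho)\,w\qquad(s\downarrow0).
$$
Thus $\Phi(0,\cdot)$ is linear. For a probability vector $w$, this reads $H(0,\sum w_xx)=\sum w_xH(0,x)$. Since $X$ was arbitrary, the proposition follows. ∎

### 4.3. Non-resonant sample spaces

In the absence of double zeros, some combination of $Z$ and $\nabla Z$ never vanishes. It can serve as the denominator of a nonlinear Hamiltonian.

**Proposition 4.4.** If $S$ is not resonant, there are a set $Q$ and a smooth Hamiltonian on $T^*Q$ that is statistical on $S$ but not affine in $p$ on $Q\times\operatorname{conv}S$.

*Proof.* By Proposition 2.6, $S$ is finite. Let $\omega_1,\dots,\omega_d$ be a $\mathbb Z$-basis of the group it generates, and write $x=\sum_jk_j(x)\omega_j$. By Kronecker's theorem, the points $(e^{i\xi\cdot\omega_j})_j$ are dense in the torus $\mathbb T^d$. Non-resonance therefore gives
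$$
0\notin\operatorname{conv}\{z^{k(x)}\hat x:x\in S\}\qquad\text{for every }z\in\mathbb T^d.
$$
By separation, for each $z$ there is $b\in\mathbb C^{n+1}$ with $\operatorname{Re}(z^{k(x)}b\cdot\hat x)>0$ for all $x\in S$.

This condition is open in $(z,b)$ and convex in $b$, so a partition of unity gives a continuous choice $b(z)$. Replace it by $\frac12\big(b(z)+\overline{b(\bar z)}\big)$, and then by a sufficiently close Fejér mean. Now $b$ is a Laurent polynomial with real coefficients, and for some $c,r>0$,
$$
\operatorname{Re}\big(z^{k(x)}b(z)\cdot\hat x\big)\ge c\qquad(x\in S,\ e^{-r}\le|z_j|\le e^r).\tag{4.3}
$$

For $w\in\mathcal M(S)$ of total mass $|w|$, put
$$
M_w=\sum_xw_xz^{k(x)},\qquad R_w=\frac{M_w^2}{\sum_xw_xz^{k(x)}\,b(z)\cdot\hat x},\qquad G=\sum_{k\in\mathbb Z^d}e^{-r\|k\|_1}z^k.
$$
By (4.3), $R_w$ is holomorphic near the closed polyannulus and bounded on it by $C|w|$. Its $k$th Laurent coefficient is real and has modulus at most $C|w|e^{-r\|k\|_1}$. The $k$th coefficient of $GM_w$ is at least $c'|w|e^{-r\|k\|_1}$, with $c'>0$ independent of $w$. For $\Lambda=C/c'$, all coefficients of $\Lambda GM_w+R_w$ are therefore nonnegative.

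Substitute $z_j=e^{q\cdot\omega_j}$ on $Q=\{q:|q\cdot\omega_j|<r\text{ for all }j\}$. By (4.3), $b\cdot\hat p$ has a positive lower bound on $Q\times\operatorname{conv}S$. We can thus choose a smooth $H$ with
$$
H(q,p)=-\Lambda G-\frac1{b\cdot\hat p}\qquad\text{on }Q\times\operatorname{conv}S.
$$
The cumulant functions $\psi_t=\log\big(M_w+t(\Lambda GM_w+R_w)\big)$ satisfy (2.1), so $H$ is statistical.

Suppose that $H$ were affine in $p$, and fix distinct $x,y\in S$. Strict convexity of $1/s$ gives $b\cdot(\hat x-\hat y)=0$ on $Q$. Distinct monomials in $z$ are distinct exponentials in $q$, so this Laurent polynomial vanishes identically. A point $z\in\mathbb T^d$ with $z^{k(x)}=-z^{k(y)}$ now contradicts (4.3). ∎

### 4.4. The classification

Combining the two cases gives the main result.

**Theorem 4.5 (Resonance criterion).** For any sample space $S\subset\mathbb R^n$, the following are equivalent.

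1. $S$ is resonant.
2. For every $Q$, every Hamiltonian on $T^*Q$ that is statistical on $S$ is affine in $p$ on $Q\times\operatorname{conv}S$.

When these hold, in particular when $S$ is infinite, a Hamiltonian $H\in C^1(T^*Q)$ is statistical on $S$ if and only if
$$
H(q,p)=\langle p,A(q)\rangle+V(q)\quad\text{on }Q\times\operatorname{conv}S
$$
and $\kappa_x:=-H(\cdot,x)$ is a Lévy exponent on $Q$ for every $x\in S$.

*Proof.* The equivalence follows from Propositions 4.3 and 4.4. It remains to treat the Lévy condition.

($\Rightarrow$) Take $\mu=\delta_x$ in (2.1). For fixed $t>0$, the cumulant functions $k(\psi_{t/k}(q)-q\cdot x)$ converge to $t\kappa_x$ on $U$ as the integer $k$ tends to infinity. Hence $t\kappa_x$ is a cumulant function on every open convex $U\Subset Q$. By uniqueness of the representing measure, it is one on $Q$.

($\Leftarrow$) For $w\in\mathcal M(S)$, the functions $\psi_t=\log\sum_xw_xe^{q\cdot x+t\kappa_x(q)}$ are cumulant functions. Since $H$ is affine in $p$, their derivative at $t=0$ is $-H(q,\nabla\psi_w(q))$. ∎

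**Remark 4.6 (First order versus finite time).** By Remark 2.3, the rigidity statement applies to actual Hamiltonian flows. The counterexamples of Proposition 4.4 are shown to satisfy the first-order condition (2.1). We do not claim that their flows preserve cumulant functions for a positive time.

The rigidity argument also applies to equations of higher order. Call
$$
\partial_t\psi=G(q,\nabla\psi,\dots,\nabla^m\psi),\qquad G\in C^1,
$$
statistical on $S$ if (2.1) holds with $G$ in place of $-H$.

**Theorem 4.7 (Cole–Hopf linearization).** Let $S$ be infinite. The equation above is statistical on $S$ if and only if there are coefficients $a_\alpha(q)$ such that
$$
Z_\mu\,G(q,\nabla\psi_\mu,\dots,\nabla^m\psi_\mu)=\sum_{|\alpha|\le m}a_\alpha(q)\,\partial^\alpha Z_\mu\qquad\text{for all }\mu\in\mathcal M(S),
$$
and $\kappa_x=\sum_\alpha a_\alpha x^\alpha$ is a Lévy exponent for every $x\in S$.

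*Proof.* Replace $\hat x$ by $(x^\alpha)_{|\alpha|\le m}$. Lemma A.1 supplies (2.3) for these vectors. Let $\Phi(q,w)$ be the left side of the identity, with $\mu=w$. It is $C^1$ and homogeneous of degree one in $w$, and it depends on $w$ only through $\sum_xw_xe^{q\cdot x}\hat x$. Together with (2.1), these are the only properties used in Steps 1–4 of Proposition 4.3.

For a statistical equation we therefore have $\Phi(q,w)=\sum_xw_xe^{q\cdot x}\kappa_x(q)$, where $\kappa_x(q)=e^{-q\cdot x}\Phi(q,\delta_x)$. Every linear relation among the $\hat x$ is then satisfied by the numbers $\kappa_x(q)$, so $\kappa_x(q)=a(q)\cdot\hat x$ for some vector $a(q)$. The Lévy condition and the converse follow as in Theorem 4.5. ∎

## 5. Realizations: affine processes and reservoirs

We now complete the diagram in continuous time.

### 5.1. Affine semigroups

**Theorem 5.1.** Let $S$ be closed and resonant, and let $H$ be smooth. Suppose that, for every $\mu\in\mathcal M(S)$, equation (2.2) has a solution in $C^1([0,\infty)\times Q)$ of the form $\psi_{\mu_t}$, with $\mu_0=\mu$ and each $\mu_t$ carried by $S$. Then $\mu_t=\mu P_t$, where $(P_t)_{t\ge0}$ is a semigroup of affine kernels on $S$. If $0\in Q$ and $H(0,\cdot)=0$, these are Markov kernels.

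*Proof.* By Theorem 4.5, $H=\langle p,A\rangle+V$ over the closed convex hull of $S$, with $A$ and $V$ smooth. This hull contains all values of $\nabla\psi_{\mu_t}$. Let $g_t$ be the local flow of $-A$. Fix a ball $U\Subset Q$ and $t_0>0$ such that $g_t$ is defined on $U$ for $0\le t\le t_0$. Integration along characteristics gives
$$
\psi_{\mu_{s+t}}=\psi_{\mu_s}\circ g_t-\int_0^tV\circ g_\sigma\,d\sigma\quad\text{on }U,\qquad s\ge0,\ 0\le t\le t_0.\tag{5.1}
$$

Put $P_t(x,\cdot)=(\delta_x)_t$. For $t\le t_0$, (5.1) with $s=0$ shows that its Laplace transform on $U$ is exponential-affine in $x$. In particular, $P_t$ is a measurable kernel. For general $s$, (5.1) then says that $\mu_{s+t}$ and $\mu_sP_t$ have the same Laplace transform on $U$, so they are equal. Iteration gives $\mu_t=\mu P_t$ and $P_{s+t}=P_sP_t$ for all times.

Suppose that $\sum c_x(1,x)=0$ is a finite real relation on $S$, and put $u_t=\sum c_x\psi_{P_t(x,\cdot)}$. Then $u_0=0$, and $u_{s+t}=u_s\circ g_t$ on $U$ for $t\le t_0$. Analyticity and induction give $u_t=0$ on $Q$ for all $t$. Thus every $P_t$ is an affine kernel on $Q$. Finally, if $H(0,\cdot)=0$, then $\psi_{\mu_t}(0)$ is constant in $t$, so mass is conserved. ∎

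### 5.2. The full sample space

**Corollary 5.2.** Let $S=\mathbb R^n$. The statistical symplectomorphisms are the maps $\tau_{d\chi}\circ f^\sharp$ with $f$ affine and $\chi$ a cumulant function. The statistical Hamiltonians are
$$
H(q,p)=-\kappa(q)-\langle p,Rq+b\rangle,
$$
where $\kappa$ is a Lévy exponent, $R$ is a matrix and $b\in\mathbb R^n$.

*Proof.* If $\chi+x\cdot g$ is convex for every $x\in\mathbb R^n$, then letting $x$ tend to infinity along the axes shows that each $\pm g_i$ is convex. So $g$ is affine. Apply this in Theorems 3.2 and 4.5, and take $x=0$ to identify $\chi$ and $\kappa$. The converse holds because adding an affine function preserves both cumulant functions and Lévy exponents. ∎

When $0\in Q$, $\kappa(0)=0$ and $b=0$, this is the Hamiltonian of the Ornstein–Uhlenbeck process $dX_t=R^\top X_t\,dt+dY_t$, where $Y$ is a Lévy process with exponent $\kappa$. The Brownian case is an example in [FTA25]. On the full sample space, Lévy-driven Ornstein–Uhlenbeck dynamics and exponential reweighting exhaust the possibilities.

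### 5.3. Nonlinear reservoirs

**Corollary 5.3.** Fix an input $u$ in the nonlinear reservoir of [FTA25] on $Q=\mathbb R^n$,
$$
H=\langle p,A(q)\rangle+V(q,u),\qquad A(q)=C\tanh(Wq+W_{\rm in}u).
$$
If $H$ is statistical on some sample space, then $A$ is constant.

*Proof.* The holomorphic extension in Step 1 of Proposition 4.3 does not use resonance. Taking $w=\delta_x$ and $r$ arbitrarily large shows that $H(\cdot,x)$ is entire for every $x\in S$. Since $S$ lies in no hyperplane, $A$ is entire.

On a real line, a nonconstant component of $A$ has the form $c_0+\sum_jc_j\tanh(a_js+b_j)$, with $a_j>0$, $c_j\ne0$ and distinct pairs $(a_j,b_j)$. If $a_j$ is maximal, no other term cancels the pole at $s=(i\pi/2-b_j)/a_j$. This is a contradiction. ∎

**Remark 5.4 (An admissible activation).** For $S\subset[0,\infty)^n$, the Hamiltonians
$$
H=-\sum_{i,k}p_i\,C_{ik}(u)\,\big(e^{W_k\cdot q}-1\big),\qquad C_{ik}(u)\ge0,
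$$
are statistical, because each $\kappa_x$ is a compound Poisson exponent. Nonlinear base dynamics thus remain available on such sample spaces, with an exponential activation.

## 6. Illustrations

The table records whether preservation of exponential families forces the normal form for maps, and whether it forces Hamiltonians to be affine in $p$. The entries follow from Theorems 3.2 and 4.5 and Propositions 2.6 and 3.3.

| Sample space $S$ | Maps | Hamiltonians |
|---|---|---|
| $\mathbb R^n$, $[0,\infty)^n$, $\mathbb N^n$, positive semidefinite matrices | yes | yes |
| Range of the Gaussian statistic $(u,-\frac12uu^\top)$ | not decided here | yes |
| $[0,1]$, or $\{0,1,\dots,N\}$ with $N\ge2$ | no | yes |
| $\{0,1,\sqrt2\}$, $\{0,1,4\}$ | no | yes |
| $\{0,1\}$, $\{0,1,3\}$ | no | no |

## Appendix A. Large sample spaces are resonant

We use Barthe's theorem on radial isotropic position [Bar98]; see also [For02]. The following form is given by [AKS20, Propositions 2.2 and 2.7, Lemma 2.6]. Let $y_1,\dots,y_M$ be nonzero vectors in a real space $E$ of dimension $k$. Suppose that every subspace of dimension $0<l<k$ contains fewer than $lM/k$ of them. Then there is an isomorphism $T:E\to\mathbb R^k$ such that the unit vectors $u_j=Ty_j/|Ty_j|$ satisfy $\frac1M\sum_ju_ju_j^\top=I/k$.

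**Lemma A.1.** Let $X\subset\mathbb R^n$ have more than $9d^2$ points, and attach a nonzero vector $\hat x\in\mathbb R^d$ to each of them. Then there are $\xi\in\mathbb R^n$ and a finitely supported probability measure $\rho$ on $X$ with $\sum_x\rho_xe^{i\xi\cdot x}\hat x=0$.

*Proof.* We may assume that $X$ is finite. Choose a nonzero subspace $E\subset\mathbb R^d$ maximizing $\#\{x:\hat x\in E\}/\dim E$, and of least dimension $k$ among the maximizers. Let $B=\{x:\hat x\in E\}$ and $M=|B|$. Then $M\ge k|X|/d>9k^2$, and the hypothesis of Barthe's theorem holds in $E$. Let $u_x$, $x\in B$, be the resulting unit vectors, and put
$$
a(\xi)=\frac1M\sum_{x\in B}e^{i\xi\cdot x}u_x,\qquad G(\xi)=\frac1M\sum_{x\in B}e^{2i\xi\cdot x}u_xu_x^\top.
$$
Distinct characters are orthonormal for the mean over large cubes. Hence $|a|^2$ and the squared Frobenius norm $\|G\|^2$ both have mean $1/M$. Since $3/(2\sqrt M)<1/(2k)$, some $\xi$ satisfies
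$$
|a(\xi)|+\tfrac12\|G(\xi)\|<\frac1{2k}.\tag{A.1}
$$

Suppose that $0\notin\operatorname{conv}\{e^{i\xi\cdot x}u_x:x\in B\}$. Then there is a unit vector $\ell\in\mathbb C^k$ for which all the numbers $s_x=\operatorname{Re}(e^{i\xi\cdot x}\ell\cdot u_x)$ lie in $(0,1]$. It follows that
$$
|a|\ge\frac1M\sum_xs_x\ge\frac1M\sum_xs_x^2=\frac1{2k}+\frac12\operatorname{Re}(\ell^\top G\ell)\ge\frac1{2k}-\frac12\|G\|,
$$
which contradicts (A.1). So a nontrivial nonnegative combination of the vectors $e^{i\xi\cdot x}u_x$ vanishes. Applying $T^{-1}$ and normalizing the weights gives $\rho$. ∎
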